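# For Most Long Moment Vectors, the Smoothest Density of Order Three or More Has Infinitely Many Modes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix $m\ge3$, and consider the density on $[0,1]$ that minimizes $\|f^{(m)}\|_{L^2}$ subject to $n$ prescribed moments. We show that for large $n$, outside a part of the moment space of relative volume at most $e^{-\gamma n}$, this density has infinitely many modes, accumulating at $\gamma n$ or more points. Here $\gamma>0$ depends only on $m$. The linear order of the number of accumulation points, the exponential order of the exceptional volume and the condition $m\ge3$ are all best possible.

**KEYWORDS:** Moment Space, Spline, Chattering, Obstacle Problem, Jacobi Ensemble.

## 1. INTRODUCTION

Let $\mathsf M_n$ be the convex body of vectors $\mathbf c=(c_1,\dots,c_n)$ formed by the first $n$ moments of probability measures on $[0,1]$, and put $c_0=1$. Karlin and Shapley (1953) computed its volume, and Chang, Kemperman and Studden (1993) began the study of a point drawn uniformly from it. Let $W_m^2$ be the Sobolev space of functions on $[0,1]$ with $m$ derivatives in $L^2$. Hong and Kim (1995) selected a density with moments $\mathbf c$ as follows.

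**Problem (P1)**

$$\text{Minimize } J(f)=\int_0^1(f^{(m)})^2\,dt\ \text{ over } f\in W_m^2,\quad f\ge0,\quad \int_0^1t^if\,dt=c_i\quad(0\le i\le n).$$

They proved that there is exactly one solution $f_{\mathbf c}$ when $\mathbf c$ is interior to $\mathsf M_n$ and $n\ge m-1$. They also noted that without the sign constraint the solution is a polynomial. Later Hong (1996) bounded from above an index defined through the support of $f_{\mathbf c}$, and Hong (2001) characterized $f_{\mathbf c}$ by optimal control methods.

By analogy with spline smoothing, one would like to strengthen the existence theorem by showing that $f_{\mathbf c}$ is a *spline*, that is, has finitely many polynomial pieces, at least for most $\mathbf c$. Control theory suggests that there may be exceptions. Robbins (1980) found a problem with a third order state constraint whose solution touches the constraint at an infinite sequence of points. See Wang et al. (2024) for recent examples of such chattering. Those analyses exploit the homogeneity of a fixed problem. In (P1) the forcing term is an unknown polynomial whose degree grows with $n$, and it is not even clear that the solution must vanish on an interval.

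The purpose of this paper is to show that the exceptions are the rule. For fixed $m\ge3$ and $n\to\infty$, the proportion of $\mathsf M_n$ on which $f_{\mathbf c}$ is a spline is $e^{-\Theta(n)}$, and so is the proportion on which it has finitely many modes. For $m\le2$ both proportions equal one. Outside an exponentially small proportion, the support has order $n$ components for every fixed $m\ge1$, and the modes accumulate at order $n$ points if $m\ge3$. We know of no earlier lower bound of this kind.

## 2. MODES AND SUPPORT OF THE MINIMIZER

Throughout, $\mathbf c$ is interior to $\mathsf M_n$, $n\ge\max(1,m-1)$, $f=f_{\mathbf c}$ and $N=\lceil n/2\rceil$. A *mode* is a point of strict local maximum. An *island* is an interval $(a,b)$, with $0<a<b<1$, such that $f$ vanishes near $a$ and near $b$ but not identically between them. The letter $C$ denotes positive constants that depend only on $m$ and may change from line to line.

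The proof counts the zeros of the Lagrange multiplier polynomial $p$. For $m\ge3$, an island with finitely many modes uses six zeros of $p$. A typical $\mathbf c$ forces $p$ to be very large in many places. Where $p$ is large, $f$ splits into islands, about one or more for every two nodes of the Gauss quadrature of $\mathbf c$. Finitely many modes would therefore require three zeros per node, while the degree of $p$ allows only two. Most of the work lies in making this count locally.

### 2.1. Background Mathematics

**Proposition 2.1.** There are unique nodes $0<x_1<\dots<x_N<1$ and weights $w_i>0$ such that $\int qf=\sum w_iq(x_i)$ for all polynomials $q$ of degree at most $2N-1$. They depend only on $c_1,\dots,c_{2N-1}$, and

$$\sum_{i<k}w_i<\int_0^{x_k}f\,dt<\sum_{i\le k}w_i\qquad(1\le k\le N).\tag{2.1}$$

In particular, $f$ has positive mass between consecutive nodes.

**Proof.** These are Gauss quadrature and the Chebyshev–Markov–Stieltjes inequalities. See Szegő (1975, §§3.4, 3.41). □

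**Proposition 2.2.** We have $\operatorname{vol}\mathsf M_n=\prod_{k=1}^nB(k,k)$, where $B$ is the beta function. Under the uniform law on $\mathsf M_{2N-1}$, the weights are Dirichlet$(2,\dots,2)$ and independent of the nodes. The nodes have density proportional to $\Delta^4$, where $\Delta=\prod_{i<k}(x_k-x_i)$, and

$$\int_{0<x_1<\dots<x_N<1}\Delta^4\,dx=(2N-1)!\,\operatorname{vol}\mathsf M_{2N-1}.$$

**Proof.** See Karlin and Shapley (1953) for the volume and Gamboa and Rouault (2010, Theorem 4.8) for the law. The last formula follows by integrating the Jacobian $\Delta^4\prod w_i$ of the map from nodes and weights to moments. □

The usual bounds on central binomial coefficients give

$$4^{-k}k^{-1/2}\le B(k,k)\le4^{1-k}k^{-1/2}.\tag{2.2}$$

**Proposition 2.3.** Let $G\not\equiv0$ be entire of exponential type at most $\tau=2.1\pi$. Suppose that $|G|$ attains its maximum $\|G\|$ over $\mathbb R$ at $s^\circ$. Let $Z(u)$ count the zeros of $G$ in $|z-s^\circ|\le u$, with multiplicity. Then, for $L>0$,

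$$\int_0^L\frac{Z(u)}u\,du\le4.2L,\qquad Z(4L)\le50L.\tag{2.3}$$

If $z_k$ are the zeros counted by $Z(4L)$, then

$$|G(s)|\ge\|G\|e^{-16\tau L}\prod_k\frac{|s-z_k|}{4L}\qquad(|s-s^\circ|\le2L).\tag{2.4}$$

**Proof.** We have $|G(z)|\le\|G\|e^{\tau|\operatorname{Im}z|}$ (Boas, 1954, Theorem 6.2.4). Jensen's formula gives the first part of (2.3). The second follows by integrating over $[4L,4eL]$.

Put $h(z)=\|G\|^{-1}G(z)\prod_k4L/(z-z_k)$. Then $|h(s^\circ)|\ge1$, and $|h|\le e^{8\tau L}$ on and inside the circle $|z-s^\circ|=8L$. Harnack's inequality for $8\tau L-\log|h|$ in $|z-s^\circ|<4L$ gives (2.4). □

**Proposition 2.4.** There is an entire function $K$ of exponential type at most $0.04\pi$ with $K(0)=1$ and $|K(s)|\le C\exp(-|s|^{19/20})$ on $\mathbb R$.

**Proof.** Following Ingham (1934), take $K(z)=\prod_{k\ge1}\sin(a_kz)/(a_kz)$, where $a_k=ak^{-21/20}$ and $\sum a_k=0.04\pi$. At a real point $s$, all factors have modulus at most one, and at least $\lfloor(a|s|/e)^{20/21}\rfloor$ have modulus at most $1/e$. □

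**Proposition 2.5.** Every section of $[-1/2,1/2]^D$ by a $d$-dimensional linear subspace has $d$-dimensional volume at least one.

**Proof.** See Vaaler (1979). □

### 2.2. Local structure

The first two lemmas concern the questions studied by Hong (1996, 2001). We prove the forms that we need and claim no novelty for them.

**Lemma 2.1.** There are a polynomial $p$ of degree at most $n$ and a measure $\mu\ge0$, carried by $\{f=0\}$, such that

$$(-1)^mf^{(2m)}=p+\mu\quad\text{in }(0,1).\tag{2.5}$$

Moreover,

$$\int f^{(m)}g^{(m)}=\int pg\quad\text{whenever } g\in W_m^2\text{ and }|g|\le f.\tag{2.6}$$

In particular, $f\in C^{2m-2}(0,1)$, and $f$ is a polynomial on each component of $\{f>0\}$.

**Proof.** The infimum of $J/2$ over nonnegative functions with moments $(b_0,\dots,b_n)$ is a convex function of these moments, finite near $(1,\mathbf c)$. Take a subgradient $(\lambda_i)$ there and put $p=\sum\lambda_it^i$. Then $f$ minimizes $J(g)/2-\int pg$ over all $g\ge0$ in $W_m^2$.

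Nonnegative variations show that $(-1)^mf^{(2m)}-p$ is a nonnegative distribution, hence a measure. Variations with $|g|\le f$ are allowed with either sign, which gives (2.6). Taking $g$ to be $f$ times a cutoff gives $f\mu=0$. □

**Lemma 2.2.** The support of $f$ has at most $n/2+1$ components, and the modes of $f$ have at most $n$ accumulation points. If $m\le2$, then $f$ is a spline.

**Proof.** If $p\le0$ on $[0,1]$, then $J(f)=0$ by (2.6), and $f$ is a polynomial. Assume otherwise. Call a point *flat* if $f,\dots,f^{(m-1)}$ vanish there. Suppose that one end of $[a,b]$ is flat and the other is flat or belongs to $\{0,1\}$. Then (2.6), with $g=f1_{[a,b]}$, gives

$$\int_a^bpf=\int_a^b(f^{(m)})^2>0\quad\text{unless } f=0\text{ on }[a,b].\tag{2.7}$$

Hence each nondegenerate component of the support meets $\{p>0\}$. By (2.5), this set lies in the support, and it has at most $n/2+1$ components. So there are at most $n/2+1$ nondegenerate components. Their union is closed and contains $\{f>0\}$, so it is the whole support.

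On a component of $\{p>0\}$, the function $(-1)^mf^{(2m-2)}$ is strictly convex. By Rolle's theorem $f$ has finitely many zeros there, hence finitely many modes. Accumulation points of modes therefore lie in $\{p\le0\}$. They are zeros of $f$ by Lemma 2.1, and flat by Rolle's theorem.

Let $V$ be a component of $\{p\le0\}$. By (2.7), $V$ contains at most two accumulation points, and at most one if it is a single point or contains $0$ or $1$. In each case $V$ contains at least that many zeros of $p$. This gives the bound $n$.

If $m\le2$, every zero of $f$ in $(0,1)$ is flat. By (2.7), the zeros in $V\cap(0,1)$ then form a connected set. Thus $\{f>0\}$ has finitely many components. □

The next proof uses the energy method for compactness of supports (cf. Bernis, 1984).

**Lemma 2.3.** There is $C_0=C_0(m)$ with the following property. Let $I=[x-h,x+h]\subset[0,1]$ and $A=\int_If$.

1. We have $f(x)\le C_0(A/h+h^{2m}\max_I|p|)$.
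2. If $\min_I|p|>C_0Ah^{-2m-1}$, then $f$ vanishes near $x$.

**Proof.** Rescale to $x=0$ and $h=1$. Write $p=p_+-p_-$ for the positive and negative parts, and put $E(a)=\int_{-a}^a\{(f^{(m)})^2+p_-f\}$.

Let $1/2\le a<b\le1$ and $d=b-a$. Take a cutoff $0\le\eta\le1$, supported in $(-b,b)$ and equal to one on $[-a,a]$, with $|\eta^{(k)}|\le Cd^{-k}$ for $k\le m$. Formula (2.6) with $g=\eta f$ yields

$$E(a)\le A\max_Ip_++CE(b)^{1/2}\sum_{k<m}d^{k-m}\|f^{(k)}\|_{L^2(-b,b)}.$$

For $0<\delta\le1$, Sobolev's inequality on subintervals of length comparable to $\delta$ gives

$$\|f^{(k)}\|_{L^2(-b,b)}\le C\{\delta^{m-k}E(b)^{1/2}+\delta^{-k-1/2}A\}.$$

Taking $\delta$ to be a small multiple of $d$ and using Young's inequality, we obtain

$$E(a)\le2^{-2m-2}E(b)+Cd^{-2m-1}A^2+A\max_Ip_+.$$

Iteration along $a_k=1-2^{-k-1}$ gives

$$E(1/2)\le C(A^2+A\max_Ip_+).\tag{2.8}$$

Part 1 follows, since $f(0)\le C(E(1/2)^{1/2}+A)$.

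For part 2, put $Q=\min_I|p|$. If $p>0$ on $I$, testing (2.5) against a fixed nonnegative bump gives $Q\le CA$, which is impossible for large $C_0$. So $p\le-Q$ on $I$. For $|y|\le1/2$ and $0<r\le1/2$, set

$$\alpha(r)=Q^{-1}r^{-2m-1}\int_{y-r}^{y+r}f.$$

The rescaled form of (2.8) gives $\alpha(r/2)\le C_1\alpha(r)^2$, with $C_1=C_1(m)$. If $C_0\ge2^{2m+1}C_1$, induction gives $\alpha(2^{-k})\le1/C_1$ for all $k\ge1$. Hence $f(y)=0$. □

**Lemma 2.4.** If $m\ge3$, an island with finitely many modes contains at least six distinct zeros of $p$.

**Proof.** Each component of $\{f>0\}$ in the island contains a mode. The island therefore contains a component $[a,b]$ of the support with a finite number $k$ of interior zeros, and $f$ vanishes just outside $[a,b]$.

The derivative $f'$ has at least $2k+1$ zeros in $(a,b)$, and $f,\dots,f^{(2m-2)}$ vanish at $a$ and $b$. By Rolle's theorem, $g=(-1)^mf^{(2m-2)}$ has at least $2k+2m$ distinct zeros in $[a,b]$. The zeros of $f$ divide $[a,b]$ into $k+1$ closed pieces, on each of which $g$ is a polynomial with $g''=p$. Applying Rolle's theorem twice on each piece gives at least

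$$2k+2m-2(k+1)=2m-2$$

distinct zeros of $p$. This suffices for $m\ge4$.

For $m=3$ we use a junction argument of the kind found in Jacobson, Lele and Speyer (1971). Since $\mu\ge0$, (2.5) gives $f^{(5)}(a+)\le0$. Since $f\ge0$ and the lower derivatives vanish at $a$, also $f^{(5)}(a+)\ge0$. Thus $g'(a+)=0$, and likewise $g'(b-)=0$. These two further zeros of $g'$ raise the count from four to six. □

### 2.3. Typical nodes and weights

Put $T(s)=\sin^2(\pi s/2N)$, and define $s_i\in(0,N)$ by $T(s_i)=x_i$. Extend this to an increasing sequence indexed by $\mathbb Z$ through $s_{1-i}=-s_i$ and $s_{i+2N}=s_i+2N$. With $\psi(y)=y-1-\log y\ge0$, define

$$y_{ik}=\frac{s_{i+k}-s_i}{k},\qquad H_i=\sum_{k\ne0}\psi(y_{ik}),\qquad H=\sum_{i=1}^NH_i.$$

These sums converge because $s_{i+k}-s_i-k$ is bounded. Measuring logarithmic energy by convex functions of the spacings is a known device (cf. Leblé, 2015).

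**Definition.** An index $j\in[N/4,3N/4]$ is *regular* if

$$\sum_{i\in\mathbb Z}H_i(1+|i-j|)^{-7/6}\le325.\tag{2.9}$$

For $0<\varepsilon\le1$, it is *$\varepsilon$-dominant* if it is regular and

$$\sum_{1\le i\le N,\ i\ne j}\frac{w_i}{(i-j)^2}\le\varepsilon w_j.$$

**Lemma 2.5.** For each $\varepsilon\in(0,1]$ there is $\delta>0$ such that, for large $n$, a uniform point of $\mathsf M_n$ has at least $\delta N$ $\varepsilon$-dominant indices with probability at least $1-e^{-\delta N}$.

**Proof.** The monic Chebyshev polynomial of degree $n$ on $[0,1]$ has norm $2^{1-2n}$. So, given the earlier moments, $c_n$ ranges over an interval of length at most $4^{1-n}$. By (2.2), the law of $(c_1,\dots,c_{n-1})$ is at most $4\sqrt n$ times the uniform law on $\mathsf M_{n-1}$. It therefore suffices to treat $n=2N-1$.

*Nodes.* Put $\zeta_i=\exp(\sqrt{-1}\,\pi s_i/N)$. Euler's product for the sine and the identity $\prod_{k=1}^{2N-1}2\sin(\pi k/2N)=2N$ give

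$$\prod_{k=1}^{2N-1}|\zeta_{i+k}-\zeta_i|=2N\lim_{l\to\infty}\prod_{0<|k|\le l}y_{ik}.$$

We have $\sum_{i=1}^{2N}(y_{ik}-1)=0$ for each $k\ne0$, and $\sum_{i=1}^{2N}H_i=2H$. Multiplying over $i$ and taking square roots, we get

$$(2N)^Ne^{-H}=\prod_{1\le i<k\le2N}|\zeta_i-\zeta_k|=4^{N^2}\Delta^2\prod_{i=1}^N\sqrt{x_i(1-x_i)}.$$

By Heine's formula, the integral of $\Delta^2\prod(x_i(1-x_i))^{-1/2}$ over ordered nodes is the product of the squared weighted norms of the first $N$ monic Chebyshev polynomials. It is thus at most $\prod_{k=0}^{N-1}(2\pi\,16^{-k})=(2\pi)^N4^{N-N^2}$. By Proposition 2.2 and (2.2), $\int\Delta^4\ge4^{N-2N^2}\sqrt{(2N-1)!}$. Consequently

$$\mathbb Ee^H\le\frac{(4\pi N)^N}{\sqrt{(2N-1)!}}\le(2\pi e)^N\sqrt{2N}\le e^{4N}.$$

So $H\le5N$ with probability at least $1-e^{-N}$. On this event the left sides of (2.9), summed over $1\le j\le N$, total at most $13H\le65N$. At most $N/5$ indices violate (2.9), so at least $N/4$ are regular when $N\ge20$.

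*Weights.* Condition on such nodes. Write $w_i=\xi_i/\sum\xi_k$ with independent Gamma$(2)$ variables $\xi_i$. Put $q=\frac12\mathbb P(\xi_1\ge15/\varepsilon)$ and $D=\lceil96/q\rceil$. By Markov's inequality, each event

$$\xi_j\ge15/\varepsilon,\qquad\sum_{0<|i-j|\le D}\frac{\xi_i}{(i-j)^2}\le14$$

has probability at least $q$. These events are independent within each residue class modulo $2D+1$. Apply Hoeffding's inequality in each class and Chernoff's bound to $\sum\xi_i$. Except with exponentially small probability, the event occurs for at least $qN/8$ regular indices, and $\sum\xi_i\le3N$.

In that case the tails $\sum_{|i-j|>D}\xi_i/(i-j)^2$, summed over $j$, total at most $6N/D$. At most $qN/16$ of them exceed one. This leaves at least $qN/16$ indices that are $\varepsilon$-dominant. □

**Lemma 2.6.** Let $j$ be $\varepsilon$-dominant, with $\varepsilon$ small enough and $N$ large enough in terms of $m$. Then, for $k\ne0$ and $u\ge1$,

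$$C^{-1}\le y_{jk}\le C,\qquad|s_{j+k}-s_j-k|\le C|k|^{2/3},\qquad\operatorname{dist}(s_j,N\mathbb Z)\ge N/C,\tag{2.10}$$

$$\int_{|t-x_j|\le u/N}f\,dt\le Cu^2w_j.\tag{2.11}$$

Moreover, there is $\sigma_j\in[0,N]$ with

$$|\sigma_j-s_j|\le C,\qquad|p(T(\sigma_j))|\ge C^{-1}\varepsilon^{-1/2}N^{2m+1}w_j.\tag{2.12}$$

**Proof.** Since $H_j\le325$, the first bound in (2.10) holds. Taking $k=1-2j$ and $k=2N+1-2j$ gives the third.

For the second, put $d_k=s_{j+k}-s_j-k$. Then $|d_k|\le C|k|$, and $\sum d_k^2/k^2\le C$ because $\psi(y)\ge(y-1)^2/C$ for the values concerned. Also $d_{k+1}\ge d_k-1$. So $|d_l|\ge|d_k|/2$ for at least $|d_k|/2$ indices $l$ with $0<|l|\le C|k|$. Hence $|d_k|^3\le Ck^2$.

The identity $T(s)-T(s_j)=\sin\frac{\pi(s+s_j)}{2N}\sin\frac{\pi(s-s_j)}{2N}$ shows that $N|T(s)-x_j|$ is comparable to $|s-s_j|$ for $s\in[0,N]$. In particular $N|x_i-x_j|$ is comparable to $|i-j|$, and $x_j$ is bounded away from $0$ and $1$. By (2.1), the mass in (2.11) is at most $\sum_{|i-j|\le Cu}w_i\le Cu^2w_j$.

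Next choose an odd integer $d$ with $N/C\le d\le N/2$ and $d|x_{j\pm1}-x_j|\le1$. The function

$$F(t)=\frac{\sin^4(d\arcsin(t-x_j))}{d^2(t-x_j)^2}$$

is a nonnegative polynomial of degree $4d-2$. It satisfies $F(x_j)=0$ and $F(x_i)\le C/(i-j)^2$ for $i\ne j$. Quadrature gives $\int Ff\le C\varepsilon w_j$.

On $[x_{j-1},x_{j+1}]$ we have $F(t)\ge N^2(t-x_j)^2/C$, and $f$ has mass at least $w_j$ there by (2.1). So $f$ has mass at least $w_j/2$ within $C\sqrt\varepsilon/N$ of $x_j$. At some point $x$ of that neighborhood, $f(x)\ge Nw_j/(C\sqrt\varepsilon)$. For small $\varepsilon$, Lemma 2.3(1) with $h=1/N$, together with (2.11), gives (2.12). □

### 2.4. The lower bound and its sharpness

The following deterministic lemma is the main step.

**Lemma 2.7.** There is $\varepsilon=\varepsilon(m)>0$ such that the following holds for all $N$ large enough in terms of $m$. Let $Y\subset[0,1]$ be finite, and suppose that every island contains a point of $Y$ or six distinct zeros of $p$. Then there are at most $C|Y|$ $\varepsilon$-dominant indices.

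**Proof.** Suppose that there are more, with $C$ large. We shall choose a large number $L_0=L_0(m)$ and then $\varepsilon$. No constant $C$ depends on either choice.

*Step 1: a factor that vanishes on $Y$.* Let $d=\lfloor N/100\rfloor$. Consider the real trigonometric polynomials in $\pi s/N$ of degree at most $d$ that vanish on $T^{-1}(Y)$. Let $(e_l)$ be an orthonormal basis of this space for normalized Lebesgue measure on $[0,2N]$.

The function $\sum e_l^2$ is at most $2d+1$, and its mean is at least $2d+1-2|Y|$. It is therefore at least $(2d+1)/2$ outside a subset of $[0,2N]$ of length at most $8N|Y|/(2d+1)\le800|Y|$.

By (2.10) and (2.12), the intervals $[\sigma_j,\sigma_j+1]$ belonging to $\varepsilon$-dominant indices have bounded overlap. So one of them contains a point $s'$ outside that subset. Fix this $j$ and put

$$R(s)=\frac1{2d+1}\sum_le_l(s')e_l(s).$$

Then $|R|\le1$ on $\mathbb R$, $R(s')\ge1/2$, and $R$ vanishes on $T^{-1}(Y)$. Bernstein's inequality gives $|R'|\le\pi/100$, so $R(\sigma_j)\ge1/4$.

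*Step 2: choice of a window.* Put

$$G(z)=p(T(z))\,R(z)^6K(z-\sigma_j).$$

Its type is at most $2\pi+0.06\pi+0.04\pi=2.1\pi$, and it tends to zero along the real axis. Proposition 2.3 applies, and we use its notation. By (2.12),

$$\|G\|\ge C^{-1}\varepsilon^{-1/2}N^{2m+1}w_j.\tag{2.13}$$

Set

$$r=|s^\circ-s_j|,\qquad L=L_0+r^{5/6},\qquad W=[s^\circ-L,s^\circ+L].$$

Every point of $W$ is within $2L^{6/5}$ of $s_j$. Call the intervals $(s_i,s_{i+1})$ *gaps*. By (2.10), a gap contained in $W$ has $|i-j|\le CL^{6/5}$. Also, for $0<u\le L$, at least $2u-CL^{4/5}$ gaps lie in $[s^\circ-u,s^\circ+u]$. By (2.9), the sum of $H_i$ over the gaps in $W$ is at most $CL^{7/5}$.

*Step 3: discarding a few gaps.* Among the gaps in $W$, first discard those with $H_i>L^{1/2}$. There are at most $CL^{9/10}$ of them.

If $|k|\ge8$ and $|s_{i+k}-s_i|\le4$, then $\psi(y_{ik})\ge\psi(1/2)$. So a disc of radius two contains the left ends of at most $CL^{1/2}$ remaining gaps.

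Now discard each gap whose left end is within distance two of more than $L^{3/5}$ of the zeros $z_k$. There are at most $50L$ zeros $z_k$, so this removes at most $CL\cdot L^{1/2}/L^{3/5}=CL^{9/10}$ further gaps.

*Step 4: $f\circ T$ vanishes on an interval in every remaining gap.* For such a gap, $\psi(s_{i+1}-s_i)\le\sqrt L$, so $s_{i+1}-s_i\ge e^{-1-\sqrt L}$. Put $\rho=e^{-2\sqrt L}$. For large $L_0$, the interval $(s_i,s_i+e^{-1-\sqrt L})$ contains a closed interval $D_i$ of length $\rho$ at distance at least $\rho$ from $N\mathbb Z$ and from all the $z_k$.

For $s\in D_i$, all but at most $L^{3/5}$ of the $z_k$ satisfy $|s-z_k|\ge1$. Thus (2.4) gives

$$|G(s)|\ge\|G\|e^{-16\tau L}(4L)^{-50L}\rho^{L^{3/5}}\ge\|G\|e^{-CL^{11/10}}.$$

By (2.13), the bound $|R|\le1$ and the decay of $K$,

$$\min_{T(D_i)}|p|\ge C^{-1}\varepsilon^{-1/2}N^{2m+1}w_j\exp\{(r-L-C)_+^{19/20}-CL^{11/10}\}.\tag{2.14}$$

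For $s\in D_i$, put $v=\operatorname{dist}(s,N\mathbb Z)\ge\rho$. By (2.10),

$$N/C\le v+2L^{6/5}\le3L^{6/5}v/\rho.$$

Since $|T'(s)|\ge\pi v/N^2$, the interval $T(D_i)$ has length at least $\rho^2/(CNL^{6/5})$. For large $L_0$ this is at least $2e^{-L}/N$. By (2.11) and $|T'|\le2/N$, the mass of $f$ on $T(D_i)$ is at most $CL^{12/5}w_j$. So Lemma 2.3(2) applies to $T(D_i)$ as soon as

$$\min_{T(D_i)}|p|>Ce^{CL}N^{2m+1}w_j.\tag{2.15}$$

For fixed $L_0$ we have $L^{11/10}=O(1+r^{11/12})$, and $11/12<19/20$. The ratio of the right side of (2.14) to that of (2.15) is therefore at least $\varepsilon^{-1/2}$ times a positive number depending only on $m$ and $L_0$, uniformly in $r\ge0$. Choose $\varepsilon$ so small that the ratio exceeds one. Each remaining gap then contains a point $a$ such that $f$ vanishes near $T(a)\in(0,1)$.

*Step 5: too many zeros.* Fix $1\le u\le L$. List these points as $a_1<\dots<a_\nu$, one for each remaining gap in $[s^\circ-u,s^\circ+u]$. Then $\nu\ge2u-CL^{9/10}$.

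The intervals $(a_1,a_3),(a_3,a_5),\dots$ are disjoint, and each contains a whole gap. At most $2u/N+1$ of them meet $N\mathbb Z$. By Proposition 2.1, $T$ maps each of the others bijectively onto an island. Each such interval contains at least six zeros of $G$, counted with multiplicity, supplied either by $p\circ T$ or by $R^6$. Hence, for $N\ge12$,

$$Z(u)\ge6(u-2u/N)-CL^{9/10}\ge5u-CL^{9/10}.$$

Together with (2.3), this gives

$$5(L-1)-CL^{9/10}\log L\le4.2L.$$

The constant here is independent of $L_0$ and $\varepsilon$. If $L_0$ was chosen large enough, the inequality fails for all $L\ge L_0$. This is the required contradiction. □

We next show that the exceptional set cannot be much smaller than Lemma 2.5 allows.

**Lemma 2.8.** For large $n$, $f_{\mathbf c}$ is a strictly positive polynomial on a set of vectors $\mathbf c$ of volume at least $C^{-n}\operatorname{vol}\mathsf M_n$.

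**Proof.** Let $U$ be the space of polynomials of degree at most $n+2m$ whose derivatives of orders $m,\dots,2m-1$ vanish at $0$ and $1$. As noted by Hong and Kim (1995), each $\mathbf b=(b_0,\dots,b_n)\in\mathbb R^{n+1}$ is the moment vector of exactly one $g\in U$, and this $g$ minimizes $J$ among all functions with those moments. Let $\mathcal B$ be the symmetric convex body of moment vectors of those $g\in U$ with $\|g\|_\infty\le1/2$.

First, $\mathcal B$ contains the ball of radius $C^{-n}$ about zero. Indeed, if all $|b_i|\le1$, expansion in Legendre polynomials gives a polynomial with moments $\mathbf b$ and roughness at most $C^n$. The corresponding $g\in U$ therefore satisfies

$$\|g\|_\infty\le C\Big(J(g)^{1/2}+\max_{i<m}|b_i|\Big)\le C^n.$$

Next put $d=n-2m$ and $\omega=(t(1-t))^{2m}$. Write a polynomial $q$ of degree at most $d$ as $\sum a_k\cos k\theta$, where $2t-1=\cos\theta$. If $\|q\|_\infty\le1$, then $\omega q\in U$ and its moment vector lies in $\mathcal B$.

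Sample $q$ at the $D=2d+2$ angles $(l-\frac12)\pi/D$, $1\le l\le D$. By Bernstein's inequality, $\|q\|_\infty$ is at most five times the largest absolute sample. The sampling matrix has orthogonal columns of length at most $\sqrt D$. By Proposition 2.5, the vectors $(a_k)$ with $\|q\|_\infty\le1$ fill a volume of at least $(2/(5\sqrt D))^{d+1}$.

The map from $(a_k)$ to the moments $b_0,\dots,b_d$ of $\omega q$ has determinant $\prod_{k=0}^d\ell_kh_k$. Here $\ell_k\ge4^k/2$ is the leading coefficient of $\cos k\theta$ as a polynomial in $t$, and $h_k$ is the minimum of $\int\omega P^2$ over monic $P$ of degree $k$. Comparison with the monic Legendre polynomial of degree $k+2m$ gives $h_k\ge16^{-k-2m}$. So the projection of $\mathcal B$ on the first $d+1$ coordinates has volume at least $C^{-n}2^{-n^2}n^{-n/2}$. By (2.2), this is at least $C^{-n}\operatorname{vol}\mathsf M_n$.

Dilate this projection by $1/2$. By convexity, the fiber of $\mathcal B$ over each point of the dilated set contains a $2m$-dimensional ball of radius $C^{-n}$. Hence $\operatorname{vol}\mathcal B\ge C^{-n}\operatorname{vol}\mathsf M_n$.

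Since $|b_0|\le1/2$ on $\mathcal B$, the Brunn–Minkowski inequality gives the same lower bound for the $n$-dimensional volume of the central section $b_0=0$. For every $g$ corresponding to this section, $1+g$ is a strictly positive density in $U$. It therefore solves (P1) for its own moments. □

We can now state and prove the main result.

**Theorem 2.1.** (Modes and support of the solution of problem (P1)) For each $m\ge1$ there are positive constants $\gamma,\Gamma,n_0$, depending only on $m$, such that the following hold for $n\ge n_0$.

1. Outside a subset of $\mathsf M_n$ of relative volume at most $e^{-\gamma n}$, the support of $f_{\mathbf c}$ has at least $\gamma n$ components.
2. If $m\ge3$, then outside the same subset $f_{\mathbf c}$ has infinitely many modes, and they accumulate at $\gamma n$ or more distinct points. In particular, $f_{\mathbf c}$ is not a spline.
3. On a subset of relative volume at least $e^{-\Gamma n}$, $f_{\mathbf c}$ is a strictly positive polynomial.
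4. For every interior $\mathbf c$, the support has at most $n/2+1$ components and the modes have at most $n$ accumulation points. If $m\le2$, then $f_{\mathbf c}$ is a spline.

**Proof.** Take $\varepsilon$ from Lemma 2.7. By Lemma 2.5, outside a set of relative volume at most $e^{-\delta N}$ there are at least $\delta N$ $\varepsilon$-dominant indices. For such $\mathbf c$, every set $Y$ allowed in Lemma 2.7 has at least $\delta N/C$ points.

For part 1, let $Y$ contain one point of each component of the support. This set is finite by Lemma 2.2, and it meets every island.

For part 2, let $Y$ be the set of accumulation points of the modes, which is also finite by Lemma 2.2. An island that misses $Y$ has finitely many modes, so it contains six zeros of $p$ by Lemma 2.4. Thus $Y$ is allowed in Lemma 2.7.

Parts 3 and 4 are Lemmas 2.8 and 2.2. □

**Remark.** The constants produced by the proof are far from practical values, and we have not determined the best $\gamma$ and $\Gamma$. Parts 1 and 2 refer to Lebesgue measure on $\mathsf M_n$. They make no assertion about the moments of one fixed density. For example, the uniform density solves (P1) for its own moments for every $m$ and $n$.
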